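\documentclass[11pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\e}{\mathbf{e}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{On the Complexity of Embedding Oversubscribed\\ Multi-Tier Stars in Tree Topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An oversubscribed virtual cluster arranges its machines in tiers and reserves less bandwidth between groups than inside them. With two tiers, an optimal embedding of such a virtual network in a tree can be found in polynomial time. We study an arbitrary number of tiers.

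Let $n$ be the size of the virtual network and let $\Phi$ be the product of the sizes of its levels. The Virtual Network Embedding problem can be solved in time $\Phi^{O(1)}$ on trees. Our main result is a matching lower bound that applies to each network individually. If every oversubscription factor exceeds one and is at most the corresponding branching factor, then minimum-cost embedding of the network in weighted trees encodes all 1-in-3 SAT instances with $\frac14\log\Phi-O(\log n)$ clauses. Under a circuit version of the Exponential Time Hypothesis (ETH), a family of such networks is therefore tractable exactly when $\Phi$ is polynomial in $n$.

Under the ordinary ETH, embedding the complete binary tree with unit demands takes time $n^{\Theta(\log n)}$, with either costs or capacities, and even on physical trees of depth nine. This basic variant is then neither in P nor NP-complete. With capacities on arbitrary trees, it is polynomial-time equivalent to 3-SAT on inputs of length $L$ given with a tree decomposition of width $\log^2L$.
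\end{abstract}

\section{Introduction}

A cloud provider that guarantees bandwidth has to place each virtual network (VN) on its physical network (PN) and reserve a path for every virtual link. This is the Virtual Network Embedding (VNE) problem. It is NP-hard in general~\cite{RS}, so a provider wants to know which VN topologies it can offer and still embed optimally. Tree PNs are of particular interest, since they are the usual model of a datacenter.

Ballani et al.~\cite{BCKR} proposed two such topologies: the uniform star and the oversubscribed $2$-star. Rost et al.~\cite{RFS} embed the former in any PN in polynomial time. Pankratov, Aksenov, and Schmid~\cite{PAS} classified many pairs of topologies as polynomial or NP-complete. In particular, they showed that the oversubscribed $2$-star can be embedded in a tree in polynomial time, whereas an arbitrary weighted $2$-star is NP-hard to embed there. Their hardness proofs on trees use groups of different sizes, or links of different demands, as the items of a packing problem.

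This raises the question of whether symmetry is enough to make VNE on trees easy. We consider the \emph{oversubscribed $d$-star}, a hierarchy with $d$ tiers in which all vertices of one level look alike. It offers no items of different sizes within a tier. In the simplest case, the complete binary tree with unit demands, there is only one VN of each size, so all the difficulty has to come from the PN.

We show that symmetry helps by an amount that can be determined up to a constant in the exponent. As in~\cite{PAS}, we consider costs only (wVNE), capacities only (cVNE), and both together (wcVNE). Further related work is discussed in Section~\ref{sec:related}.

\begin{table}[ht]
\centering
\caption{Running times on tree PN. Lower bounds assume ETH, except in the last row, where they assume circuit ETH. Polynomial factors are omitted. Oversubscription is as in Definition~\ref{def:star}.}
\label{tab}
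\smallskip
\begin{tabular}{|l|l|l|}
\hline
VN & wVNE and wcVNE & cVNE\\
\hline
Overs.\ $2$-star & P \cite{PAS} & P \cite{PAS}\\
\hline
Uni.\ $d$-star, fixed $d$ & $n^{\Theta(d)}$, Thms.~\ref{th:eth}, \ref{th:alg} & $n^{\Theta(d)}$, Thms.~\ref{th:cap}, \ref{th:alg}\\
\hline
Uni.\ complete binary tree & $n^{\Theta(\log n)}$, Thms.~\ref{th:eth}, \ref{th:alg} & $n^{\Theta(\log n)}$, Thms.~\ref{th:cap}, \ref{th:alg}\\
\hline
Any family of overs.\ $d$-stars & $\Phi^{\Theta(1)}$, Thms.~\ref{th:dich}, \ref{th:alg} & $\Phi^{O(1)}$, Thm.~\ref{th:alg}\\
\hline
\end{tabular}
\end{table}

\subsection{Contributions}

Let $\Phi$ be the product of the level sizes of the VN. Table~\ref{tab} summarizes the results.

First, we classify all families of oversubscribed $d$-stars for wVNE and wcVNE on trees. The family need not be closed under any operation. Dynamic programming takes time $\Phi^{O(1)}$, and more generally $\Phi^{O(\tau)}$ on a PN of treewidth $\tau$ (Theorem~\ref{th:alg}). Conversely, \emph{every} oversubscribed $d$-star can simulate 1-in-3 SAT with $\frac14\log\Phi-O(\log n)$ clauses (Theorem~\ref{th:main}). Under circuit ETH, a family is thus tractable if and only if $\Phi\leq n^{O(1)}$ (Theorem~\ref{th:dich}). Bounded depth is sufficient but not necessary: level sizes $2^{2^i}$ give unbounded depth and $\Phi\leq n^2$.

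Second, under ETH the division into polynomial and NP-complete variants fails for the complete binary tree with unit demands. All three variants take time $n^{\Theta(\log n)}$, already on PNs of depth nine (Theorem~\ref{th:shallow}). Without any assumption, we show that its cVNE on trees is equivalent to 3-SAT with a given tree decomposition of log-squared width (Theorem~\ref{th:equiv}).

The lower bounds come from viewing the traffic on a physical link as a vector with one signed counter per tier. We force almost all of the placement, so that the only remaining freedom is a set of two-way switches. Two consecutive links can then test whether the counters lie in a prescribed box. Box tests are convex, but neighboring tiers are coupled by the branching factor. This coupling lets one bit control a whole vector of large numbers, and each counter ends up storing a number of bits proportional to the logarithm of its level size.

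\subsection{Model and Problem}

We use the model of~\cite{PAS}. The VN $S$ and the PN $G$ are connected undirected graphs with $n$ vertices each. We speak of \emph{vertices} of $S$ and \emph{nodes} of $G$. An \emph{embedding} maps the vertices bijectively to the nodes, and maps each edge of $S$ to a path between the images of its ends. The \emph{load} of an edge of $G$ is the total demand of the paths that use it.

\begin{problem}[wcVNE]
Given $S$ with edge demands, $G$ with edge capacities $c_e$ and costs $t_e$, and a threshold $\theta$.

\noindent Question: Is there an embedding with $\mathrm{load}(e)\leq c_e$ for all $e$ and $\sum_e t_e\,\mathrm{load}(e)\leq\theta$?
\end{problem}

In wVNE the capacities are dropped, and in cVNE the costs are dropped. Hence a lower bound for either applies to wcVNE. All numbers are nonnegative integers in binary, and demands have at most $n$ bits. Running times omit a polynomial factor in the input length. Logarithms are binary.

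\paragraph{Topologies}
\begin{definition}\label{def:star}
A \emph{tiered $d$-star} is a rooted tree with levels $0,\dots,d$ in which, for $1\leq i\leq d$, every vertex of level $i-1$ has $b_i\geq2$ children, joined to it by edges of demand $w_i\geq1$. Level $i$ has $n_i=b_1\cdots b_i$ vertices, and
\[\Phi=n_1n_2\cdots n_d .\]
The star is \emph{oversubscribed} if $w_{i+1}\leq w_i<b_{i+1}w_{i+1}$ for $1\leq i<d$. It is \emph{uniform} if all demands are $1$.
\end{definition}

Thus the oversubscription factor $b_{i+1}w_{i+1}/w_i$ lies in $(1,b_{i+1}]$. Uniform stars are oversubscribed. The model of~\cite{PAS} also permits the factor $1$, which our algorithm covers and our lower bounds do not. By the \emph{complete binary tree} we mean the uniform star with all $b_i=2$. Always $d\leq\log n$ and $n<2\Phi$. We set $w_0=b_{d+1}=0$.

\paragraph{Hypotheses}
ETH states that, for some $\eta>0$, 3-SAT on $k$ variables cannot be solved in time $O(2^{\eta k})$. \emph{Circuit ETH} states that, for some $\eta>0$ and all sufficiently large $k$, it has no circuits of size $2^{\eta k}$. We use the second form only for arbitrary families, which may be undecidable or have large gaps between their sizes.

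\paragraph{Labelings}
Let $\e_1,\dots,\e_d$ be the unit vectors of $\mathbb Z^d$, and let $\e_0=\e_{d+1}=0$. Put
\[g_j=\e_j-b_{j+1}\e_{j+1}\quad(0\leq j\leq d),\qquad \norm{y}=\sum_{i=1}^d w_i|y_i| .\]
For a \emph{labeling} $\lambda:V_G\to\{0,\dots,d\}$, the \emph{vector} of a node set $A$ is $y(A)=\sum_{v\in A}g_{\lambda(v)}$. Its $i$-th coordinate is the number of labels $i$ in $A$ minus $b_i$ times the number of labels $i-1$. The labeling is \emph{valid} if each label $i$ is used $n_i$ times. Equivalently, label $0$ is used once and $y(V_G)=0$. A \emph{flow} for $\lambda$ assigns to each arbitrarily oriented edge a vector $\varphi(e)\in\mathbb Z^d$ such that the net outflow at every node $v$ is $g_{\lambda(v)}$.

\begin{lemma}\label{lem:flow}
Let $S$ be a tiered star. Every embedding yields a valid labeling and a flow with $\norm{\varphi(e)}\leq\mathrm{load}(e)$ for all $e$. Every valid labeling with a flow yields an embedding with $\mathrm{load}(e)\leq\norm{\varphi(e)}$ for all $e$.
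\end{lemma}
\begin{proof}
$\Rightarrow$: Label each node with the level of its vertex. For each vertex of level $i$, send one unit of coordinate $i$ along the path to its parent.

$\Leftarrow$: In coordinate $i$, each node labeled $i$ supplies one unit and each node labeled $i-1$ absorbs $b_i$ units. Decompose this integer flow into cycles and $n_i$ paths, and discard the cycles. The paths give each node labeled $i$ one parent, and each node labeled $i-1$ exactly $b_i$ children. The resulting tree is isomorphic to $S$.
\end{proof}

If $G$ is a rooted tree, let $G_v$ be the subtree of $v$, and call the edge from $v$ to its parent the \emph{uplink} of $v$. The flow is then unique. So on trees we may identify embeddings with valid labelings, the load of the uplink of $v$ being $\norm{y(G_v)}$.

\paragraph{Roadmap}
Section~\ref{sec:w} proves the lower bounds for wVNE. Section~\ref{sec:c} treats cVNE and the complete binary tree. Section~\ref{sec:wc} gives the algorithm for wcVNE. Sections~\ref{sec:related} and~\ref{sec:concl} contain related work and open questions.

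\section{VNE with weights and without capacities}\label{sec:w}

Throughout this section $S$ is an oversubscribed $d$-star. In the first three subsections we fix a level $h$ with $2\leq h\leq d-5$, and put $s=h+3$ and $I=\{s,\dots,d-1\}$. We reduce linear equations to box tests, and box tests to wVNE. We present these steps starting from the PN.

\subsection{Forcing the Placement}

We assemble PNs from three kinds of parts. Every node has one or two \emph{intended} labels.

\begin{itemize}
\item A \emph{block} $F_j$ is a copy of the subtree of $S$ rooted at a vertex of level $j$. The intended label of each node is its level in $S$, so the block has vector $\e_j$. We may \emph{prune} a block by deleting subtrees. A node that loses a child is \emph{thinned}. It must keep at least half of its children, and their subtrees must stay intact. Deleting a subtree rooted at level $i$ subtracts $\e_i$ from the vector. Nodes of blocks, pruned or not, are \emph{plain}.

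\item A \emph{switch of type $j\in I$} is a node with $\lceil b_j/2\rceil$ blocks $F_j$ and $b_{j+1}$ blocks $F_{j+1}$ attached below it. Its intended labels are $j$ (\emph{off}) and $j-1$ (\emph{on}). When it is off, its subtree has vector $(\lceil b_j/2\rceil+1)\e_j$. Turning it on adds
\[z_j=g_{j-1}-g_j=\e_{j-1}-(b_j+1)\e_j+b_{j+1}\e_{j+1}.\]

\item A \emph{hub} is a node with intended label $h$ and $b_{h+1}$ blocks $F_{h+1}$ attached below it. Together with these blocks it has vector $\e_h$.
\end{itemize}

\begin{definition}
A \emph{frame} is a rooted tree of hubs to which switches and further, possibly pruned, blocks are attached by their top nodes. A labeling is \emph{proper} if it is valid and gives every node an intended label. We require that a proper labeling exists. If $S$ is not uniform, we also require that every thinned node with intended label below $h$ has intended label $h-1$ and has lost exactly one child.
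\end{definition}

Let $v$ be a node that is not a hub. All its descendants are plain. Let $p$ be the vector of $G_v\setminus\{v\}$ under their intended labels. If $v$ then receives label $i$, its uplink has load $\norm p+\Delta(i)$, where $\Delta(i)=\norm{p+g_i}-\norm p$. We record $p$ and $\Delta$ in the two cases.

If $v$ is plain, with intended label $j$ and $r$ children, then $p_i=0$ for $i\leq j$, $p_{j+1}=r$, and $p_i\leq0$ for $i>j+1$. If $v$ is thinned, then $p=r\e_{j+1}$. Since $2r\geq b_{j+1}$,
\begin{equation}\label{eq:plain}
\Delta(j)=w_j+(b_{j+1}-2r)w_{j+1}\leq w_j,\qquad \Delta(i)=w_i+b_{i+1}w_{i+1}\geq2w_j\quad(i<j).
\end{equation}
For $j=d$ this reads $p=0$ and $\Delta(d)=w_d$. If $j<d$ and $v$ is not thinned, then $\Delta(j)<0$ by oversubscription.

If $v$ is a switch of type $j$, then $p=\lceil b_j/2\rceil\e_j+b_{j+1}\e_{j+1}$. Here $\Delta(j)=w_j-b_{j+1}w_{j+1}$, and $\Delta(j-1)$ is $w_{j-1}$ or $w_{j-1}-w_j$. Hence
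\begin{equation}\label{eq:switch}
\Delta(j)<0\leq\Delta(j-1)\leq w_{j-1}<2w_{j-1}\leq\Delta(i)\qquad(i<j-1).
\end{equation}

Give \emph{rank} $2j+2$ to plain nodes with intended label $j$, rank $2j+1$ to switches of type $j$, and rank $0$ to hubs. Let $W$ be the total demand of $S$ and let $M=nW$. The uplink of a node of rank $\rho$ gets cost $M^\rho$.

\begin{lemma}\label{lem:pin}
In a frame, all proper labelings have the same total cost $\theta_0$ on the uplinks of non-hub nodes. A valid labeling that is not proper costs more than every proper labeling.
\end{lemma}
\begin{proof}
Let $\mu$ be proper, and let $\lambda$ be valid with cost at most that of $\mu$. We show the following by downward induction on $\rho>0$: on the nodes of rank $\rho$, the labeling $\lambda$ uses intended labels, uses the same multiset of labels as $\mu$, and has the same total uplink load as $\mu$.

Assume this for all ranks above $\rho$. The sum of all loads is less than $M$, so the total load of rank $\rho$ under $\lambda$ is at most that under $\mu$. Descendants of a node of rank $\rho$ have higher rank and thus carry their intended labels. Moreover, the labels left for $\lambda$ are exactly those that $\mu$ uses on ranks at most $\rho$.

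Let $\rho=2j+2$. Only labels at most $j$ and the label $h$ are left. By~\eqref{eq:plain}, at each node of rank $\rho$ the label $j$ is strictly better than every smaller label. Suppose $j<h$, so that $h$ has to be considered separately. Then $p_{h+1}\leq0$. If the node is not thinned,
\[\Delta(h)\geq b_{h+1}w_{h+1}-w_h>0>\Delta(j).\]
If it is thinned, then $\Delta(h)=w_h+b_{h+1}w_{h+1}>2w_h$. For uniform $S$ we have $\Delta(j)\leq1$. Otherwise $j=h-1$ and $r=b_h-1$, so $\Delta(j)=w_{h-1}-b_hw_h+2w_h<2w_h$. In every case $j$ is the unique best label, and $\lambda$ must use it on all nodes of rank $\rho$.

Let $\rho=2j+1$. Only labels at most $j$ are left, and $\mu$ puts all remaining copies of $j$ on the switches of type $j$. These switches all have the same function $\Delta$. By~\eqref{eq:switch}, their total load is minimized exactly when they take all remaining copies of $j$ and otherwise take $j-1$. So $\lambda$ uses the same multiset as $\mu$.

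After the last step only copies of $h$ remain for the hubs. Thus $\lambda$ is proper and agrees with $\mu$ in its cost on non-hub uplinks. Both claims follow.
\end{proof}

\subsection{Box Tests}

For $x\in\mathbb Z^I$ let $Zx=\sum_{j\in I}x_jz_j$. This vector is supported on the coordinates $h+2,\dots,d$. With $x_j=0$ outside $I$,
\begin{equation}\label{eq:Z}
(Zx)_i=x_{i+1}-(b_i+1)x_i+b_ix_{i-1}.
\end{equation}
In particular,
\begin{equation}\label{eq:size}
\text{if } 0\leq x_j\leq\alpha n_{j-1}\text{ for all } j,\text{ then } |(Zx)_i|\leq2\alpha n_i\text{ for all } i.
\end{equation}

\begin{problem}[Test system]
Given a rooted tree $Q$ and, for each $u\in Q$, a vector $m(u)\in\mathbb Z_{\geq0}^I$ and integer vectors $\ell^-(u)\leq\ell^+(u)$ supported on the coordinates $h+2,\dots,d$.

\noindent Question: Are there integer vectors $0\leq\delta(u)\leq m(u)$ such that the subtree sums $x(u)=\sum_{u'\in Q_u}\delta(u')$ satisfy $\ell^-(u)\leq Zx(u)\leq\ell^+(u)$ for every $u$?
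\end{problem}

The system is \emph{$R$-small} if $m_j(u)\leq n_{j-1}/R$ and $|\ell_i^\pm(u)|\leq n_i/R$ for all $u,i,j$.

\begin{lemma}\label{lem:test}
An $R$-small test system with $q$ nodes, where $200qd\leq R\leq n_{h-1}$, can be transformed in time $n^{O(1)}$ into an equivalent wVNE instance with VN $S$ and a tree PN.
\end{lemma}
\begin{proof}
For each $u\in Q$ create hubs $u^-$ and $u^+$. Make $u^-$ a child of $u^+$, and make $u^+$ a child of $\bar u^-$, where $\bar u$ is the parent of $u$. For the root of $Q$, make $u^+$ a child of one extra \emph{root hub}. There are $J=2q+1$ hubs. Attach $m_j(u)$ switches of type $j$ to $u^-$, and attach $\sum_um_j(u)$ switches of type $j$ to the root hub. In the \emph{reference setting}, the switches at the root hub are on and all others are off.

\emph{Offsets.} We process the hubs from the bottom up and attach blocks to them. The aim is that, in the reference setting, the coordinates $h+2,\dots,d$ of $y(G_v)$ equal a target. The target is $-\ell^\pm(u)$ for $v=u^\pm$, and $0$ for the root hub.

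To increase coordinate $i$ by $t$, attach $t$ blocks $F_i$. To decrease it by $t$, attach $\lceil3tn_{h+1}/n_i\rceil$ blocks $F_{h+1}$ and delete from them $t$ subtrees rooted at level $i$. This is possible because each such block has $n_i/n_{h+1}$ nodes of level $i$, and $\lfloor b_i/2\rfloor\geq b_i/3$. The only side effect is an increase of coordinate $h+1$. Let $K$ be the total of these increases.

We bound the sum of the corrections $t$ in coordinate $i$. Each target is counted at its own hub and at the parent hub, which contributes at most $4qn_i/R$. There are at most $2qn_{i-1}/R$ switches of type $i$, and their vectors when off contribute at most $2qn_i/R$. Turning on the switches at the root hub contributes at most $2qn_i/R$ by~\eqref{eq:size}. The sum is at most $8qn_i/R$. Therefore
\[K\leq d\Bigl(J+\frac{24qn_{h+1}}R\Bigr)\leq\frac{27qd\,n_{h+1}}R\leq\frac{n_{h+1}}6 .\]

\emph{Closing the frame.} The tree built so far has vector $J\e_h+K\e_{h+1}$. Attach one block $F_0$ to the root hub and prune it as follows. Choose $J\leq n_{h-1}/2$ nodes of level $h-1$ and delete one child subtree from each. The other nodes of level $h-1$ have at least $n_{h+1}/2$ grandchildren, a third of which may be deleted. Delete the subtrees of $K$ of them. Now the total vector is zero and label $0$ occurs once. So the reference setting is valid, $G$ has exactly $n$ nodes, and $G$ is a frame. We use the costs of Lemma~\ref{lem:pin}.

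\emph{Correctness.} A proper labeling defines $\delta_j(u)$ as the number of switches of type $j$ that are on at $u^-$. Every choice of $0\leq\delta(u)\leq m(u)$ arises in this way: turn on $\sum_u(m_j(u)-\delta_j(u))$ switches of type $j$ at the root hub. The uplink of $u^\pm$ then has load
\begin{equation}\label{eq:load}
\omega^\pm(u)+\norm{Zx(u)-\ell^\pm(u)},
\end{equation}
where $\omega^\pm(u)$ is the contribution of the coordinates up to $h+1$ and does not depend on the switches. By the triangle inequality, the two loads add up to at least
\[\theta(u)=\omega^-(u)+\omega^+(u)+\norm{\ell^+(u)-\ell^-(u)},\]
with equality exactly when the test at $u$ holds. Set $\theta=\theta_0+\sum_u\theta(u)$.

$\Rightarrow$: A solution of the test system gives a proper labeling of cost $\theta$.

$\Leftarrow$: Every proper labeling costs at least $\theta$. By Lemma~\ref{lem:pin}, a valid labeling of cost at most $\theta$ is therefore proper. It then attains $\theta(u)$ for every $u$, so all tests hold.
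\end{proof}

\subsection{From Box Tests to Equations}

The next lemma is the central gadget. It makes an arbitrary vector of coefficients appear either entirely or not at all. The gadget has only logarithmically many nodes, which matters because level $h$ can supply only a few hubs.

\begin{lemma}\label{lem:bit}
Let $A$ be a power of two, and let $\kappa_s,\dots,\kappa_{d-2}$ be nonnegative integers with $\sum_i\kappa_i/n_i\leq A/n_{s-1}$. There is a vector $\hat x\in\mathbb Z_{\geq0}^I$ with
\[\hat x_j\leq2An_{j-1}/n_{s-1}\quad(j\in I),\qquad (Z\hat x)_i=-\kappa_i\quad(s\leq i\leq d-2),\]
and a test system on a path with the following properties.
\begin{enumerate}
\item The values of $x$ at the top node, over all solutions, are exactly $0$ and $\hat x$.
\item Each node has $m\leq\hat x$, and its box has opposite corners $0$ and $Zx'$ for some $0\leq x'\leq\hat x$.
\item The path has at most $2\log A+3$ nodes, and two nodes if $A=1$.
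\end{enumerate}
\end{lemma}
\begin{proof}
Let $a_{s-1}=A$ and $a_i=b_ia_{i-1}-\kappa_i$ for $s\leq i\leq d-2$. Then $a_i/n_i=A/n_{s-1}-\sum_{i'\leq i}\kappa_{i'}/n_{i'}$, so $0\leq a_i\leq An_i/n_{s-1}$. Put $\hat x_j=a_{s-1}+\dots+a_{j-1}$. The bound on $\hat x_j$ follows because the level sizes at least double. By~\eqref{eq:Z}, $(Z\hat x)_i=a_i-b_ia_{i-1}=-\kappa_i$.

Write $(a,a')$ for the vector with $x_s=a$, $x_{s+1}=a'$, and zeros elsewhere. Consider the nondecreasing sequence $x^0,x^1,\dots$ given by
\[0,\ (1,0),\ (1,1),\ (1,2),\ (2,2),\ (2,4),\ (4,4),\ \dots,\ (A,A),\ \hat x .\]
If $A=1$, use just $0,(1,0),\hat x$. The $t$-th node $u_t$ from the bottom gets $m=x^t-x^{t-1}$ and the box with corners $0$ and $Zx^t$. For each $\beta\in\{0,1\}$, taking $x(u_t)=\beta x^t$ for all $t$ is a solution.

We show that there is no other. In any solution $x(u_1)=\beta x^1$ for some $\beta\in\{0,1\}$. Suppose $x(u_{t-1})=\beta x^{t-1}$. Write $x(u_t)=\xi$ if $\beta=0$, and $x(u_t)=x^t-\xi$ if $\beta=1$. In both cases $0\leq\xi\leq m$, and the test at $u_t$ gives
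\begin{equation}\label{eq:sign}
(Zx^t)_i\leq0\quad\Longrightarrow\quad(Z\xi)_i\leq0 .
\end{equation}
We need to prove $\xi=0$.

In a step from $(a,2a)$ to $(2a,2a)$, only $\xi_s$ can be nonzero. Here $(Zx^t)_{s+1}=-2a$ and $(Z\xi)_{s+1}=b_{s+1}\xi_s$. So~\eqref{eq:sign} gives $\xi_s=0$.

In every other step $\xi_s=0$. Suppose $\xi\neq0$, and let $j>s$ be the first index with $\xi_j>0$. Then $(Z\xi)_{j-1}=\xi_j>0$. If $x^t=\hat x$, then $(Zx^t)_{j-1}=-\kappa_{j-1}\leq0$. Otherwise $j=s+1$ and $x^t$ is $(1,1)$ or $(a,2a)$, so $(Zx^t)_s\leq0$ because $b_s\geq2$. Either way~\eqref{eq:sign} is violated.
\end{proof}

\begin{problem}[Colored equations]
Given a rooted tree $D$, variables with values in $\{0,1\}$ located at its nodes, and linear equations with nonnegative integer coefficients and right-hand sides. Each equation has a \emph{color} and a \emph{scope}, which is a nonempty connected set of nodes containing all its variables. Equations of the same color have disjoint scopes.

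\noindent Question: Can all equations be satisfied?
\end{problem}

\begin{lemma}\label{lem:eq}
Consider colored equations with at most $L$ nodes and variables in total and with colors in $\{s,\dots,d-2\}$. Let $5000L^2\log^3n\leq U\leq n_{h-1}$. Suppose that all coefficients and right-hand sides of color $i$ are at most $n_i/U$. Then an equivalent test system that satisfies the assumptions of Lemma~\ref{lem:test} can be constructed in time $n^{O(1)}$.
\end{lemma}
\begin{proof}
For a variable $X$, let $\kappa_i(X)$ be its coefficient in the equation of color $i$ whose scope contains its node, or $0$ if there is none. Let $E$ be an equation of color $i$, and let $u$ be the top node of its scope. Every scope of color $i$ that meets $D_u$ lies inside $D_u$, since otherwise it would contain $u$ and differ from the scope of $E$. Adding up these equations gives
\begin{equation}\label{eq:sum}
\sum_{X\text{ located in }D_u}\kappa_i(X)\,X=B_E,
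\end{equation}
where $B_E\leq Ln_i/U$ is the sum of their right-hand sides. By induction from the leaves, the equations~\eqref{eq:sum} are equivalent to the given ones.

Let $A$ be the least power of two with $A\geq dn_{s-1}/U$. Then $A\leq2dn_{s-1}/U\leq n$, and Lemma~\ref{lem:bit} applies to the coefficients of every variable. Form $Q$ by attaching the path of each variable, by its top, to the node of $D$ where that variable is located. Its vector satisfies $\hat x_j\leq4dn_{j-1}/U$. By~\eqref{eq:size}, the boxes on the path are bounded by $8dn_i/U$ in coordinate $i$.

Put $R=U/(8dL)$. Each node $u$ of $D$ gets $m(u)=0$. If $u$ is the top of the scope of an equation $E$ of color $i$, its box fixes coordinate $i$ to $-B_E$. In every other coordinate $i\geq h+2$, the box is $[-\lfloor n_i/R\rfloor,\lfloor n_i/R\rfloor]$. This is no restriction, as at most $L$ paths contribute. By Lemma~\ref{lem:bit}, the tests now express exactly~\eqref{eq:sum}.

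The system is $R$-small and has $q\leq3L\log n$ nodes. Finally, $200qd\leq600L\log^2n\leq R\leq n_{h-1}$.
\end{proof}

\subsection{wVNE of Oversubscribed $d$-star VN on Tree PN}

\begin{problem}[1-in-3 SAT]
Given $N$ clauses, each a set of three variables.

\noindent Question: Is there an assignment that makes exactly one variable true in every clause?
\end{problem}

3-SAT reduces to this problem with a linear increase in the number of clauses~\cite{Sch}. The sparsification lemma~\cite{IPZ} states that, for each $\gamma>0$, a 3-CNF formula on $k$ variables can be converted in time $2^{\gamma k}k^{O(1)}$ into a disjunction of at most $2^{\gamma k}$ formulas with $O_\gamma(k)$ clauses each. Hence ETH rules out time $O(2^{\eta'N})$ for some $\eta'>0$. Likewise, circuit ETH rules out circuits of size $2^{\eta'N}$ for the instances with at most $N$ clauses, for all large $N$.

\begin{theorem}\label{th:main}
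There is an absolute integer constant $C$ with the following property. Given any oversubscribed $d$-star $S$ and any instance of 1-in-3 SAT with
\[1\leq N\leq\tfrac14\log\Phi-C\log n\]
clauses, one can construct in time $n^{O(1)}$ an equivalent wVNE instance with VN $S$ and a tree PN.
\end{theorem}
\begin{proof}
We use colored equations on a tree with one node. Since $N\leq\log\Phi\leq\log^2n$, we can take $L=4\log^2n$ and $U=80000\lceil\log n\rceil^7$.

Call level $i$ \emph{large} if $n_i\geq U^2$. The other levels contribute at most $4\log^2U=O(\log n)$ to $\log\Phi$. So a large level exists if $C$ is big enough. Let $h$ be least with $n_{h-1}\geq U$. Then $h\geq2$, and at most six large levels lie outside $\{h+3,\dots,d-2\}$.

For each large level $i$ in this range let $k_i=\lfloor\frac12\log(n_i/U)\rfloor\geq\frac14\log n_i-1$. For a suitable $C$,
\[\sum_ik_i\geq\tfrac14\bigl(\log\Phi-4\log^2U-6\log n\bigr)-d\geq N .\]
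In particular the range is nonempty, so $h\leq d-5$. Distribute the clauses so that level $i$ receives at most $k_i$ of them. Write the $t$-th clause of a level, for $t=0,1,\dots$, as $X+X'+X''=1$. Multiply it by $4^t$, and add up the clauses of level $i$ to one equation of color $i$. No carries occur, so this equation is equivalent to its clauses. Its numbers are below $4^{k_i}\leq n_i/U$. Now apply Lemmas~\ref{lem:eq} and~\ref{lem:test}.
\end{proof}

\begin{theorem}\label{th:dich}
Assume circuit ETH. There is $\varepsilon>0$ such that the following holds for every family $\mathcal S$ of oversubscribed stars. If $\Phi\leq n^{O(1)}$ on $\mathcal S$, then wVNE and wcVNE of $\mathcal S$ on tree PN can be solved in polynomial time. Otherwise, neither can be solved in time $\Phi^\varepsilon$ times a polynomial.
\end{theorem}
\begin{proof}
The first part follows from Theorem~\ref{th:alg} below. In the second case, $\mathcal S$ contains an infinite sequence with $\log n=o(\log\Phi)$. For all but finitely many of its members, Theorem~\ref{th:main} applies with $N=\lfloor\frac15\log\Phi\rfloor$. Hardwire such a member into the reduction and compose it with the assumed algorithm. This gives circuits of size $(\Phi^\varepsilon n^{O(1)})^{O(1)}=2^{O(\varepsilon N)+o(N)}$ for infinitely many $N$, where the constant in $O(\varepsilon N)$ is absolute. For small $\varepsilon$ this contradicts circuit ETH.
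\end{proof}

\begin{theorem}\label{th:eth}
Assume ETH. There is $\varepsilon>0$ such that wVNE on tree PN cannot be solved
\begin{enumerate}
\item in time $O(n^{\varepsilon\log n})$ for the complete binary tree;
\item in time $O(n^{\varepsilon d})$ for uniform $d$-stars, for any sufficiently large fixed $d$.
\end{enumerate}
\end{theorem}
\begin{proof}
The complete binary tree has $\log\Phi=d(d+1)/2$ and $\log n<d+1$. So Theorem~\ref{th:main} handles $N$ clauses with $d=O(\sqrt N)$. The reduction takes time $2^{O(\sqrt N)}$, and $n^{\varepsilon\log n}=2^{O(\varepsilon N)}$.

For fixed $d\geq8C$, take $b_1=2^k$ and $b_2=\dots=b_d=2$, where $k=\lceil8N/d\rceil+8C$. Then $\frac14\log\Phi-C\log n\geq dk/4-C(k+d)\geq N$, and $n=O_d(2^{8N/d})$. The reduction takes time $O(n^c)$ for an absolute constant $c$. The total time is thus $O_d(2^{8(\varepsilon+c/d)N})$, which contradicts ETH for small $\varepsilon$ and large $d$.
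\end{proof}

\section{VNE without weights and with capacities}\label{sec:c}

\subsection{cVNE of Uniform $d$-star VN}

A capacity bounds the load of one link, whereas a box test bounds the sum of two loads. The two coincide when each load is constant on the box. For equal branching factors this happens automatically.

\begin{lemma}\label{lem:cap}
If $S$ is uniform and $b_2=\dots=b_d$, then Lemma~\ref{lem:test} also holds for cVNE, with the same tree $G$.
\end{lemma}
\begin{proof}
For each non-hub node, let the capacity of its uplink be $\norm p+\max_j\Delta(j)$, where $j$ ranges over its intended labels. Proper labelings respect these capacities. We show that every valid labeling that respects them is proper.

A plain node with intended label $d$ is a leaf with uplink capacity $1$. Every other label would give load at least $2$. So these nodes receive label $d$, and they use up all its copies.

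We continue upward. Let $v$ be another non-hub node whose descendants carry their intended labels, and let $i<d$ be a label not intended for $v$. The positive coordinates of $p$ are exactly the $j+1$ with $j$ intended for $v$. Hence $p_{i+1}\leq0$, which gives $\Delta(i)\geq b_{i+1}-1\geq1$. If $v$ is plain and not thinned, its intended label has $\Delta<0$, so $i$ is excluded. Otherwise $p\geq0$, and then $\Delta(i)\geq b_{i+1}\geq2$. The intended labels have $\Delta\leq1$ by~\eqref{eq:plain} and~\eqref{eq:switch}, so $i$ is again excluded.

Thus all non-hub nodes have intended labels. No switch has label $h$, so the number of copies of $h$ left over equals the number of hubs. The labeling is proper.

It remains to enforce the tests. The coordinates of each $z_j$ sum to $b_{j+1}-b_j=0$, and hence so do those of $Zx(u)$. Give the uplinks of $u^-$ and $u^+$ the capacities
\[\omega^-(u)-\sum_i\ell^-_i(u)\qquad\text{and}\qquad\omega^+(u)+\sum_i\ell^+_i(u).\]

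$\Rightarrow$: If the test at $u$ holds, the loads~\eqref{eq:load} equal these two numbers.

$\Leftarrow$: The two numbers add up to $\theta(u)$. So if both capacities are respected, the test holds.

If one of the numbers is negative, the test system has no solution. We then use capacity $0$, which no embedding of a connected VN respects.
\end{proof}

\begin{theorem}\label{th:cap}
Theorems~\ref{th:main} and~\ref{th:dich} hold for cVNE when restricted to uniform stars with $b_2=\dots=b_d$. Theorem~\ref{th:eth} holds for cVNE as stated.
\end{theorem}
\begin{proof}
Use Lemma~\ref{lem:cap} in place of Lemma~\ref{lem:test}. Both families in the proof of Theorem~\ref{th:eth} satisfy its assumptions.
\end{proof}

\subsection{cVNE of Complete Binary Tree VN}

So far we have used equations on a single node. With general trees $D$ we can locate the problem exactly.

\begin{problem}[Narrow 3-SAT]
Given a 3-CNF formula and a tree decomposition of its primal graph, of total length $L$, such that the width is at most $\log^2L$.

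\noindent Question: Is the formula satisfiable?
\end{problem}

\begin{theorem}\label{th:equiv}
cVNE of the complete binary tree on tree PN and Narrow 3-SAT are equivalent under polynomial-time many-one reductions. The same holds for wVNE and wcVNE with costs at most $n^{5\log n}$.
\end{theorem}
\begin{proof}
\emph{From Narrow 3-SAT to VNE.} By duplicating bags, assume that the decomposition tree $D$ is binary and that each clause is assigned to its own node, whose bag contains its variables. Let $k=\lceil\log L\rceil$. Going from the root down, give each variable a number in $\{1,\dots,k^2+1\}$ so that the numbers within each bag are distinct. Cut this range into $k+1$ intervals of length at most $k$. This splits every bag into $k+1$ groups, and each variable has the same group index in all bags.

For each node $u$, group $t$, and assignment $\alpha$ of that group, locate a variable $X_{u,t,\alpha}$ at $u$. We use three kinds of equations.
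\begin{itemize}
\item For each $u$ and $t$, require $\sum_\alpha X_{u,t,\alpha}=1$.
\item For each edge $uu'$ and each $t$, let $\langle\alpha\rangle<2^k$ encode in binary the values of the variables shared by the two groups. Require
\[\sum_\alpha\langle\alpha\rangle X_{u,t,\alpha}+\sum_{\alpha'}\bigl(2^k-\langle\alpha'\rangle\bigr)X_{u',t,\alpha'}=2^k .\]
\item For the clause at $u$, let $\sigma(\alpha)$ be the number of its literals that $\alpha$ makes true. With two new variables $Y,Y'$ at $u$, require $\sum_{t,\alpha}\sigma(\alpha)X_{u,t,\alpha}+Y+Y'=3$.
\end{itemize}
These equations say that the chosen assignments are consistent and satisfy all clauses. Each scope is a node or an edge, and each node lies in at most $4k+5$ scopes. A greedy coloring therefore needs at most $8k+10$ colors. The system has size $L^{O(1)}$, and its numbers are $O(L)$.

Take $h=2ck$, $d=h+8k+14$, and $U=2^{ck}$. For a large enough constant $c$, the assumptions of Lemma~\ref{lem:eq} hold, and $n=L^{O(1)}$. Lemmas~\ref{lem:test} and~\ref{lem:cap} finish the reduction. The costs are at most $M^{2d+2}\leq n^{5\log n}$.

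\emph{From VNE to Narrow 3-SAT.} Guess a label for every node. Compute from the bottom up how often each label occurs in each $G_v$, adding the children one at a time. Such a list of counts has $O(\log^2n)$ bits. Adding two lists, computing a load and comparing it with a capacity, and checking validity at the root each take a circuit with $O(\log^2n)$ gates. If there are costs, also carry the cost of the subtree, which has $O(\log^2n)$ bits. Multiply a cost by a load using $O(\log n)$ successive shifted additions, each a separate circuit of the same size.

These circuits pass their values along a tree. Encode every gate by clauses of size at most three, and form one bag from the inputs and gates of each circuit, including the values it passes on. This is a tree decomposition of width $O(\log^2n)$. Polynomial padding makes the width at most $\log^2L$.
\end{proof}

\subsection{Complete Binary Tree VN on Shallow PN}

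The frames above have depth at least $d$, while datacenter trees have few tiers. For the complete binary tree, the depth of the PN is not the source of hardness.

\begin{theorem}\label{th:shallow}
Assume ETH. For some $\varepsilon>0$, neither cVNE nor wVNE of the complete binary tree can be solved in time $O(n^{\varepsilon\log n})$ on tree PN of depth at most nine. These problems, and their versions on arbitrary tree PN, are then neither in P nor NP-hard.
\end{theorem}
\begin{proof}
Take an instance of 1-in-3 SAT with $N$ clauses and let $k=\lceil\sqrt N\rceil$. As in Theorem~\ref{th:main}, pack the clauses into $k$ equations with numbers below $4^k$. Let $d=h+3k+4$, with $h$ chosen later. Assign the equations to the levels $s+2k,\dots,s+3k-1=d-2$.

The coefficients of each variable satisfy $\sum_i\kappa_i/n_i\leq2^{-(s-1)}$, so Lemma~\ref{lem:bit} applies with $A=1$. Attach the resulting two-node paths to a common root with $m=0$. Its box fixes the $k$ coordinates of the equations to the negated right-hand sides. In every other coordinate $i$, its bounds are $\pm\sum|(Z\hat x)_i|$, summed over the variables. This test system is equivalent to the formula and has depth two. All its numbers are $2^{O(k)}$ and do not depend on $h$.

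\emph{A different pruning.} We follow the construction of Lemma~\ref{lem:test}, but prune blocks only near their tops. Let $P_j$ be $F_j$ with one child subtree of the top node deleted. Let $P'_j$ be $F_j$ with one child subtree deleted from each of the two children of the top node. Their vectors are $\e_j-\e_{j+1}$ and $\e_j-2\e_{j+2}$.

To decrease coordinate $i$ by one at a hub, attach $P_{h+1},\dots,P_{i-1}$ to it, which adds $\e_{h+1}-\e_i$. After all corrections the total vector is $J\e_h+K\e_{h+1}$. Here $J+K\leq2^{ck}$ for an absolute integer $c$, regardless of $h$. Choose $h=2ck$. To the root hub attach $2^t$ copies of $P'_{2t}$ for each $0\leq t<ck$. Their vectors sum to $-2^{ck}\e_h$, and they contain label $0$ once. Also attach $K$ copies of $P_h$ and $2^{ck}-J-K$ copies of $F_h$. The total vector is now zero.

Since $S$ is uniform, we have a frame, and it meets the same targets as before. The correctness arguments of Lemmas~\ref{lem:test} and~\ref{lem:cap} use nothing else. They give capacities, and also costs with a threshold $\theta$, for this frame.

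\emph{Flattening.} Replace every maximal subtree that is an unpruned block $F_j$ by a star with the same number of nodes, hanging from its center. The edges inside the star get cost $0$ and capacity $n$. Its uplink gets capacity $1$ in cVNE and cost $\theta+1$ in wVNE. Let $\sigma$ be the number of stars, and let $\theta_1$ be the cost, under intended labels, of the uplinks of all replaced nodes. The new threshold is $\theta-\theta_1+\sigma(\theta+1)$.

$\Rightarrow$: A solution on the frame is proper, and it remains a solution after flattening.

$\Leftarrow$: Every edge has load at least $1$. So in both variants, a solution has load exactly $1$ on the uplink of each star. The star therefore hosts one side of an edge of $S$. The side containing the root of $S$ has even size, while the star has $2^{d-j+1}-1$ nodes. Hence the star hosts a subtree rooted at level $j$. Restoring the block with its intended labels changes no load outside it, and gives a solution on the frame.

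Hubs have depth at most six. Switches and copies of $P_j$ have depth at most seven at their tops, and the stars below them end at depth nine. The copies of $P'_j$ hang from the root and end at depth four. Since $n=2^{O(\sqrt N)}$, the lower bound follows as in Theorem~\ref{th:eth}.

Finally, Theorem~\ref{th:alg} solves all these problems in time $n^{O(\log n)}$. If one of them were NP-hard, 3-SAT would have a quasi-polynomial algorithm, contrary to ETH.
\end{proof}

\section{VNE with weights and capacities}\label{sec:wc}

We now give the matching upper bound. It extends the counting algorithm of~\cite{PAS} from two tiers to any number, and from trees to bounded treewidth. No condition on the demands is needed.

\begin{theorem}\label{th:alg}
wcVNE of a tiered $d$-star on a PN of treewidth $\tau\geq1$ can be solved in time $\Phi^{O(\tau)}$. On tree PN this is $n^{O(d)}$, and hence at most $n^{O(\log n)}$.
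\end{theorem}
\begin{proof}
By Lemma~\ref{lem:flow}, we look for a labeling that uses $0$ exactly once, together with a flow, such that $\norm{\varphi(e)}\leq c_e$ for all $e$ and $\sum_et_e\norm{\varphi(e)}$ is minimum. The existence of a flow implies $y(V_G)=0$, so such a labeling is valid.

Coordinate $i$ of the flow of an embedding is a sum of $n_i$ simple paths. Thus the flow on an edge, and the net outflow of a node through any subset of its edges, lie in $\mathcal B=\prod_i\{-n_i,\dots,n_i\}$. We have $|\mathcal B|\leq3^d\Phi\leq\Phi^3$.

Compute a nice tree decomposition of width $O(\tau)$, in which each edge is introduced once and the root bag is empty. This takes time $2^{O(\tau)}n^{O(1)}$~\cite{CFK}. A state at a bag stores, for each node of the bag, its net outflow in $\mathcal B$ through the edges introduced so far. It also stores the number, $0$ or $1$, of forgotten nodes with label $0$. For each state we keep the minimum cost.
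\begin{itemize}
\item A newly introduced node has outflow $0$.
\item When an edge $e$ is introduced, try all $\varphi(e)\in\mathcal B$ with $\norm{\varphi(e)}\leq c_e$. Update both ends and pay $t_e\norm{\varphi(e)}$.
\item When a node is forgotten, its outflow must equal some $g_j$, and $j$ becomes its label.
\item At a join, add the two states and their costs.
\end{itemize}
States outside the allowed range are discarded. The optimum is the entry of the root with one label $0$. There are $\Phi^{O(\tau)}$ states per bag, and each step is polynomial in this number.
\end{proof}

The networks need not have equal size for this algorithm. If a node may host up to $k$ vertices, with $k=0$ for a router, we let it choose a multiset of at most $k$ labels when it is forgotten. There are $\Phi^{O(1)}$ relevant multisets, and Lemma~\ref{lem:flow} carries over with empty paths allowed.

\section{Related Work}\label{sec:related}

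\paragraph{Tree PN}
For an arbitrary VN with $r$ vertices, Dutta et al.~\cite{DKPS} and Figiel et al.~\cite{FKN} give algorithms on trees that are single-exponential in $r$. Benhamiche et al.~\cite{BFL} study uniform demands. They obtain polynomial algorithms for virtual paths, cycles, wheels, and cliques on trees, and NP-completeness for general virtual trees. The closest work is~\cite{PAS}, which contains the case $d=2$ of Theorem~\ref{th:alg} on trees. We also borrow two devices from its reductions: forcing a placement by large weights, and adding filler subtrees to equalize the sizes. The use of integer flows for stars is due to~\cite{RFS}. We know of no earlier lower bound on tree PN for tiered stars, whose branching and demands are constant on each level.

\paragraph{Complete binary trees}
\c{C}ela et al.~\cite{CSS} give an approximation algorithm for arranging a complete binary tree on the leaves of a complete binary host. Kellerhals et al.~\cite{KKNS} prove NP-hardness of designing a binary host for a given tree. Neither result concerns a complete binary VN on an arbitrary given tree.

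\paragraph{Quasi-polynomial complexity}
Few natural problems are known to have a tight quasi-polynomial bound. Examples are dominating set in tournaments~\cite{MV} and the smallest missing induced subgraph; see Eppstein et al.~\cite{ELV} for the latter and for further references. As is usual for such bounds, our reduction has size $2^{O(\sqrt N)}$. Packing clauses into digits follows the classical reduction to Subset Sum~\cite{Karp}. Allender et al.~\cite{ACL} characterize satisfiability of polylogarithmic treewidth in terms of complexity classes, and Theorem~\ref{th:equiv} links VNE to this line of work.

\section{Conclusion}\label{sec:concl}

Under circuit ETH, the complexity of minimum-cost embedding of oversubscribed stars in trees is governed by one quantity, the product of the level sizes. Counting the vertices of each level in each subtree is optimal up to a constant in the exponent. Under ETH, the complete binary tree lies strictly between the polynomial and the NP-complete variants, even on PNs of constant depth.

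Several cases remain open. Our lower bounds need branching in the PN and non-uniform costs or capacities, so they leave out line PNs and uniform PNs. They do not cover demands outside Definition~\ref{def:star}, such as the oversubscription factor $1$. For cVNE, they require uniform demands and equal branching below the root. It would also be interesting to find the smallest PN depth at which the complete binary tree becomes hard.

\end{document}
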